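# Single-machine scheduling with several external resources: a square-root threshold for renting budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-preemptive single-machine scheduling with several external resources, whose number is part of the input. Each resource is rented once, and the length of its renting period is budgeted. We determine, up to lower-order factors, how much extra machine speed a polynomial-time algorithm needs on feasible instances with $n$ jobs.

For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances in which all budgets can be met from instances in which every sequence exceeds some budget by a factor of more than $n^{1/2-\varepsilon}$. This holds without any scheduling cost, with polynomially bounded data, and when each resource is shared by two jobs and these pairs form a tree.

Conversely, a randomized algorithm meets all budgets of any feasible instance at speed $O(\sqrt n\log^3 n)$. At a speed of this order it also matches the unit-speed optimum for total weighted completion time or maximum lateness. For sums of nonnegative nondecreasing job costs it comes within any fixed factor $1+\delta$ of that optimum.

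## 1 Introduction

A workshop that relies on outside help seldom relies on a single supplier. One order needs a crane, another a certified inspector, and a third needs both. Each supplier comes once and stays for a limited time. The jobs that need the same supplier must therefore be kept close together, and a job that needs two suppliers ties their visits to each other.

Briskorn, Davari and Matuschke (2020) introduced this model for one external resource. They showed that a budget on the renting period makes four classical objectives NP-hard, and they gave a pseudo-polynomial algorithm for each. They also proposed the extension to several resources, related it to the linear arrangement of hypergraphs, and asked for approximation algorithms.

We study this extension with a budget for each resource. Feasibility alone is then NP-hard, so an efficient algorithm needs some relaxation. We allow it a faster machine, in the spirit of Kalyanasundaram and Pruhs (2000). For the budgets, speed $s$ is the same as permission to overrun each of them by a factor $s$. We prove that the speed needed is essentially $\sqrt n$.

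- For every fixed $\varepsilon>0$, it is NP-hard to meet the budgets of a feasible instance at speed $n^{1/2-\varepsilon}$, whatever scheduling cost is accepted.
- A randomized algorithm meets them at speed $O(\sqrt n\log^3 n)$. Its scheduling cost is at most the unit-speed optimum, or within a fixed factor $1+\delta$ of it, depending on the objective. This covers the four objectives of Briskorn et al. and total tardiness.

The closest earlier work concerns *graph bandwidth*. This is the special case with unit jobs, two jobs per resource, a common budget and no scheduling cost. Bandwidth is NP-hard (Papadimitriou, 1976), and it is NP-hard to approximate within any constant factor (Dubey et al., 2011). On the other hand, it has polylogarithmic approximation algorithms (Feige, 2000; Dunagan and Vempala, 2001). Our lower bound shows that such guarantees do not extend to arbitrary processing times and budgets. We know of no earlier polynomial-factor lower bound for this problem.

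A budget is also a symmetric maximum delay between the jobs that share a resource. Wikum et al. (1994) study delays attached to precedence constraints. Bodlaender and Mallem (2026) study the parameterized complexity of such problems, including directed bandwidth. Our instances prescribe no order between any two jobs.

Two neighbouring problems are much easier to approximate. For non-preemptive scheduling with release dates, constant speed gives constant approximation ratios for several min-sum objectives (Bansal et al., 2007). When spans are summed instead of being bounded individually, logarithmic ratios are known for linear arrangement and for the storage–time product problem (Rao and Richa, 2004). Our lower bound concerns individual budgets and says nothing about summed renting costs.

Section 2 defines the problem. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 concludes.

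## 2 Problem definition

We are given a set $J$ of $n\ge2$ jobs with positive integer processing times $p_j$. We write $p(X)=\sum_{j\in X}p_j$ and $P=p(J)$. Resource $i\in\{1,\dots,m\}$ is needed by a nonempty set $J_i\subseteq J$ and has a positive integer budget $K_i$.

A sequence is processed from time zero without preemption or idle time. Let $C_j$ be the completion time of job $j$ at unit speed. The renting period of resource $i$ has length

$$er_i=\max_{j\in J_i}C_j-\min_{j\in J_i}(C_j-p_j).$$

A sequence is *$s$-feasible* if $er_i\le sK_i$ for all $i$, and *feasible* if it is $1$-feasible. An instance is feasible if it has a feasible sequence. At speed $s$ all times are divided by $s$, so an $s$-feasible sequence then meets every budget.

Problem $1|er_1,\dots,er_m|\gamma$ asks for a feasible sequence of minimum scheduling cost $\gamma$. We denote this minimum, at unit speed, by $\mathrm{OPT}$. We consider two kinds of cost:

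- Maximum lateness $\max L_j$, where $L_j=C_j-d_j$ for integer due dates $d_j$.
- Sums $\sum f_j(C_j)$, where each $f_j$ is nonnegative, nondecreasing and computable in polynomial time. Examples are total (weighted) completion time, the weighted number of tardy jobs and total weighted tardiness.

Table 1 places our results next to the classical ones.

| Setting | Sufficient speed (randomized) | NP-hard at speed |
|---|---|---|
| Graph bandwidth | polylogarithmic (Feige, 2000) | any constant (Dubey et al., 2011) |
| General instances, algorithm may preempt | $O(\log^6 n)$ (Remark 1) | – |
| General instances | $O(\sqrt n\log^3 n)$ (Theorem 2) | $n^{1/2-\varepsilon}$ (Theorem 1) |

*Table 1: Meeting all budgets of a feasible instance in polynomial time.*

## 3 Hardness results for $1|er_1,\dots,er_m|\gamma$

**Theorem 1.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish feasible instances from instances without an $n^{1/2-\varepsilon}$-feasible sequence. This holds even if every resource is needed by exactly two jobs, these pairs form a tree on $J$, and all numbers are bounded by a polynomial in $n$ that depends only on $\varepsilon$.*

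Thus no polynomial-time algorithm meets the budgets of all feasible instances at speed $n^{1/2-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. No randomized one does so unless $\mathrm{RP}=\mathrm{NP}$.

We reduce from the following problem, which is NP-complete (Gallant et al., 1980).

**Superstring:** Given nonempty words $\omega_1,\dots,\omega_g$ over $\{0,1\}$ and an integer $B$, is there a word of length at most $B$ that contains each $\omega_i$ as a contiguous subword?

We may assume $\max_i|\omega_i|<B\le\sum_i|\omega_i|$, as the other cases are easy. Fix an integer $k\ge2$ with $1/(k+1)\le\varepsilon$, and put

$$\rho=2Bg(8k+13),\qquad R=\rho^k,\qquad N=R^2\rho .$$

The main obstacle is folding. A path of equal jobs can be folded in half while its renting periods grow only by a constant factor. We first build paths, called arrows, that cannot be folded and that have a direction. From arrows we build letters, which can be interleaved only if they have the same type and direction. Words made of letters can then overlap only as they would in a superstring.

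### 3.1 Links, barriers and walls

A *link of scale $s$* is a resource that is needed by exactly two jobs and has budget $6gs$. All our resources are links. A sequence is *admissible* if every link of scale $s$ has a renting period shorter than $Rs$. Since $\rho>6g$, every $\rho^{k-1}$-feasible sequence is admissible. Sections 3.1–3.3 refer to an arbitrary fixed admissible sequence.

A *chain* is a list of jobs in which consecutive jobs are linked. Unless stated otherwise, the scale of such a link is the larger of the two processing times.

We write $X\prec Y$ if all jobs of $X$ are sequenced before all jobs of $Y$. A link *jumps over* $X$ if one of its jobs precedes $X$ and the other follows $X$. A *$t$-cell* is a maximal run of consecutively sequenced jobs whose processing times are less than $t$.

A set $X$ is a *barrier for $t$* if its jobs are shorter than $t$, they are connected by links of scale at most $t/R$, and $p(X)\ge Rt$.

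**Observation 1.** *Let $X$ be a barrier for $t$.*

*(a) $X$ lies within one $t$-cell. This does not need the bound on $p(X)$.*

*(b) No link of scale at most $t$ jumps over $X$.*

*(c) Let $Y$ be a chain of one or more jobs of processing time $t$. Then $Y\prec X$ or $X\prec Y$. If a link of scale $t$ joins $Y$ to a job that precedes $X$, then $Y\prec X$. If it joins $Y$ to a job that follows $X$, then $X\prec Y$.*

*Proof.* If a job of length at least $t$ lay between two jobs of $X$, some link of scale at most $t/R$ would jump over it. This contradicts admissibility and proves (a). A link that jumps over $X$ has a renting period of at least $Rt$, which proves (b). By (a), each job of $Y$ precedes or follows $X$, so (c) follows from (b). ∎

A *wall of size $s$* is a chain of $N$ jobs of processing time $s$. It is a barrier for every $t$ with $Rs\le t\le R\rho s$.

### 3.2 Arrows

An arrow has two walls at each *level* $i=0,\dots,k$:

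- a *fine* wall $F_i$ of size $(R\rho)^i$, and
- a *coarse* wall $G_i$ of size $R^{i+1}$.

The ratio of the two sizes is $R$ at level $0$ and drops by a factor $\rho$ per level. At level $k$ both sizes equal $R^{k+1}$.

The *tail arm* consists of $F_0,G_1,F_2,G_3,\dots$, and the *head arm* consists of $G_0,F_1,G_2,F_3,\dots$. The *arrow* is the chain that runs through the tail arm from level $k$ down to level $0$, and then through the head arm from level $0$ up to level $k$.

Put $t_1=R^{k+2}$. An arrow will always occur inside a longer chain, between two jobs of processing time $t_1$. These are its *tail* and its *head*, and they are not part of the arrow. For $k=3$ the chain reads

$$\text{tail},\ \ G_3,\ F_2,\ G_1,\ F_0,\ \ G_0,\ F_1,\ G_2,\ F_3,\ \ \text{head}.$$

For an arrow $A$, let $A[i]$ be the union of its walls of level at most $i$. Since $\rho^i\le R$, the jobs of $A[i]$ have length at most $R^{i+1}$. The following facts are immediate.

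1. The link between levels $i$ and $i+1$ of an arm has scale equal to the size of the wall at level $i+1$.
2. A fine wall of level $i$ is a barrier for the fine size of level $i+1$.
3. Both $G_i$ and $A[i]$ are barriers for the coarse size of level $i+1$.
4. The arrow $A$ and both of its walls of level $k$ are barriers for $t_1$.

The walls of level $0$ are kept apart by the ratio of their sizes. The next lemma carries this separation up to level $k$, where the sizes are equal.

**Lemma 1.** *Let $U$ and $V$ be the two arms of an arrow $A$, in either order. Let $V'$ be the arm of the same kind as $V$ in an arrow $A'$, where $A'=A$ is allowed. Write $U_i,V_i,V'_i$ for their walls of level $i$, and let $u$ and $v'$ be the jobs of length $t_1$ attached to $U_k$ and $V'_k$. If $U_0\prec V_0$ and $U_0\prec V'_0$, then $u\prec A\prec v'$.*

*Proof.* We show by induction that $U_i\prec V_i$ and $U_i\prec V'_i$. Suppose that both hold for some $i<k$. It suffices to derive $U_{i+1}\prec V'_{i+1}$, since the same argument applies with $V'=V$. Each step below uses Observation 1(c) and facts 1–3.

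*Case 1: $U_i$ is coarse.* Then $V_i$ and $U_{i+1}$ are fine, and $V'_{i+1}$ is coarse. The wall $U_{i+1}$ is linked to $U_i$, which precedes the barrier $V_i$. Hence $U_{i+1}\prec V_i$.

The wall $V'_{i+1}$ is linked to $V'_i$, which follows the barrier $U_i$. Hence $U_i\prec V'_{i+1}$. As $A[i]$ is also a barrier and contains $U_i$, we get $A[i]\prec V'_{i+1}$. Therefore $U_{i+1}\prec V_i\prec V'_{i+1}$.

*Case 2: $U_i$ is fine.* Then $V_i$ and $U_{i+1}$ are coarse, and $V'_{i+1}$ is fine. The wall $U_{i+1}$ is linked to $U_i$, which precedes the barrier $V_i$. Hence $U_{i+1}\prec V_i$, and so $U_{i+1}\prec A[i]$.

The wall $V'_{i+1}$ is linked to $V'_i$, which follows the barrier $U_i$. Therefore $U_{i+1}\prec U_i\prec V'_{i+1}$.

This completes the induction. By fact 4, $U_k\prec V_k$ gives $u\prec V_k$ and hence $u\prec A$. Likewise, $U_k\prec V'_k$ gives $U_k\prec v'$ and hence $A\prec v'$. ∎

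We call an arrow *forward* if it follows its tail and precedes its head. We call it *backward* if it follows its head and precedes its tail.

**Lemma 2.** *Every arrow is forward or backward. Two arrows in the same $t_1$-cell have the same direction.*

*Proof.* A wall of size $1$ is a barrier for $R$. So, given any fine wall and any coarse wall of level $0$, one precedes the other. By Lemma 1 with $A'=A$, an arrow is forward if $F_0\prec G_0$ and backward if $G_0\prec F_0$.

Now let $A$ be forward and $A'$ backward, so that $F_0\prec G_0$ and $G'_0\prec F'_0$. If $F_0\prec G'_0$, apply Lemma 1 with $U$ the tail arm of $A$ and $V'$ the head arm of $A'$. This gives $A\prec\operatorname{head}(A')\prec A'$.

If $G'_0\prec F_0$, exchange the roles of the arrows. Take $U$ to be the head arm of $A'$ and $V'$ the tail arm of $A$. This gives $A'\prec\operatorname{tail}(A)\prec A$. In both cases a job of length $t_1$ separates the arrows. ∎

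### 3.3 Letters

The following lemma will be applied first to arrows and then to letters.

**Lemma 3.** *Let $z_0,X_1,z_1,\dots,X_c,z_c$ be a chain in which each $z_i$ is a job of length $t$ and each $X_i$ is a barrier for $t$. Suppose that each $X_i$ is forward ($z_{i-1}\prec X_i\prec z_i$) or backward ($z_i\prec X_i\prec z_{i-1}$), and that any two of them in the same $t$-cell have the same direction.*

*Then all $X_i$ have the same direction. Moreover, no barrier for $t$ lies in a $t$-cell strictly between the cells of $X_i$ and $X_{i+1}$.*

*Proof.* If $X_i$ and $X_{i+1}$ had opposite directions, they would lie in different cells on the same side of $z_i$. The link from $z_i$ to the farther one would jump over the nearer one, contrary to Observation 1(b).

So $z_i$ lies between $X_i$ and $X_{i+1}$. A barrier in a cell strictly between theirs would lie between $z_i$ and one of them. This again contradicts Observation 1(b). ∎

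A *letter of type $c\in\{1,2,3,4\}$* is the chain that consists of

- a wall of size $t_1$,
- $c$ arrows, each listed with its tail arm first, separated by single jobs of length $t_1$, and
- a second wall of size $t_1$.

For $c<4$ we add jobs of length $t_1$ to the second wall so that all types have the same number of jobs. This number is at most $(8k+11)N$.

Put $t_2=Rt_1$, and call jobs of length $t_2$ *posts*. A letter will always occur in a chain between two posts, its tail and its head. Its direction is defined as for arrows. The letter and each of its two end walls are barriers for $t_2$.

**Lemma 4.** *Every letter is forward or backward. Two letters in the same $t_2$-cell have the same type and the same direction.*

*Proof.* By Lemmas 2 and 3, the arrows of a letter have a common direction and lie in distinct $t_1$-cells. By Observation 1(c), each end wall lies on one side of the adjacent arrow. Naming the arrows and end walls in order of time, we therefore have

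$$E\prec A_1\prec\dots\prec A_c\prec E'.$$

Let $z$ be the post linked to $E$. Both $E'$ and the whole letter are barriers for $t_2$, so $z$ precedes $E'$ and hence the letter. Symmetrically, the other post follows the letter. Thus the letter has a direction, namely that of its arrows.

Consider a second letter in the same $t_2$-cell, and let $\tilde E$ be its earlier end wall. Suppose that one of its arrows $\tilde A$ lies in a $t_1$-cell containing none of $A_1,\dots,A_c$. By Lemma 3, either $\tilde A\prec A_1$ or $A_c\prec\tilde A$. By symmetry, assume the former.

The wall $E$ is linked to $A_1$, so Observation 1(c) gives $\tilde A\prec E$. The post $z$ precedes the common $t_2$-cell. Hence

$$z\prec\tilde E\prec\tilde A\prec E .$$

The link from $z$ to $E$ has scale $t_2$ and jumps over $\tilde E$, a contradiction.

The same argument applies with the letters exchanged. So the arrows of the two letters occupy the same set of $t_1$-cells, and the types agree. The directions agree by Lemma 2. ∎

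### 3.4 The reduction

*Proof of Theorem 1.* For a binary word $\omega$, let $\hat\omega$ arise by replacing each $0$ with $12$ and each $1$ with $34$. The *word chain* of $\omega$ is

$$z_0,X_1,z_1,\dots,X_{2|\omega|},z_{2|\omega|},$$

where the $z_i$ are posts and the $X_i$ are letters whose types spell $\hat\omega$. Its *middle post* is $z_{|\omega|}$.

A *rope* is a chain with as many jobs as a letter. Its jobs have processing time $1$, but its internal links have scale $t_1$. This is the only exception to our rule for scales.

The instance contains one post called the *hub*. For each input word $\omega$, it contains the word chain of $\omega$ and a *tether* from the hub to the middle post. The tether is a chain of $B-|\omega|$ ropes, separated by new posts. The links form a tree.

**Claim 1.** *If there is a superstring of length at most $B$, the instance is feasible.*

*Proof.* Pad the superstring to length $B$. We use its word chain as a template, with posts numbered $0,\dots,2B$, and map each job of the instance to a template job. The hub is mapped to post $B$.

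Suppose that $\omega$ occurs after the first $b$ symbols of the superstring, where $0\le b\le B-|\omega|$. Map its word chain onto the identical part of the template between posts $2b$ and $2b+2|\omega|$. Its middle post goes to post $2b+|\omega|$.

Map its tether along the walk that starts at post $B$, moves $B-|\omega|-b$ letters to the left, and then moves $b$ letters to the right. Each rope is mapped job by job onto the letter it traverses. The walk stays in the template and ends at post $2b+|\omega|$, as required.

Each word contributes at most three jobs to any template job, and no job is longer than its image. A link of scale $s$ is mapped to two consecutive template jobs of length at most $s$. Sequence the jobs in the order of their images. Then this link has a renting period of at most $2\cdot3g\cdot s$, which is its budget. ∎

**Claim 2.** *If there is an admissible sequence, there is a superstring of length at most $B$.*

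*Proof.* Call a $t_2$-cell *occupied* if it contains a letter. By Lemma 4, each occupied cell has a type and a direction. Number the occupied cells in order of time, and let $\pi(z)$ be the number of occupied cells before post $z$.

A rope lies in one $t_2$-cell by Observation 1(a). The links to its two posts cannot jump over a letter. Hence the only occupied cell that can lie between these posts is the cell of the rope, and their values of $\pi$ differ by at most one. It follows that the middle post $z$ of $\omega$ satisfies

$$|\pi(z)-\pi(\text{hub})|\le B-|\omega|.$$

By Lemmas 3 and 4, the letters of $\omega$ have a common direction and lie in $2|\omega|$ consecutive occupied cells, with $|\omega|$ on each side of $z$. So every letter lies in a cell numbered between $\pi(\text{hub})-B+1$ and $\pi(\text{hub})+B$. There are thus at most $2B$ occupied cells.

Write down the types of the forward cells in order of time, followed by the types of the backward cells in reverse order. The resulting word has length at most $2B$ and contains every $\hat\omega_i$ as a contiguous subword. The occurrences of $12$ and $34$ in it are pairwise disjoint. Replace them with $0$ and $1$, respectively, and delete all other symbols. This gives a superstring of length at most $B$. ∎

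Each word contributes at most $2B$ letters and ropes in total, and at most $2B$ posts. Hence

$$\rho\le n\le 2Bg(8k+13)N=\rho^{2k+2}.$$

All numbers are at most $6gt_2\le\rho^{k(k+3)+1}$. For fixed $k$, the construction therefore takes polynomial time and has polynomially bounded data. Finally,

$$n^{1/2-\varepsilon}\le n^{1/2-1/(k+1)}\le\rho^{k-1},$$

so every $n^{1/2-\varepsilon}$-feasible sequence is admissible. The two claims prove the theorem. ∎

## 4 Algorithmic results for $1|er_1,\dots,er_m|\gamma$

The algorithm first spreads the jobs along a line, treating them as points. It then moves long jobs out of the stretches covered by small budgets. The scheduling cost enters through links to a dummy job at time zero.

### 4.1 Spreading the jobs

Add a dummy job $0$ with $p_0=0$. A *network* is a connected graph on $J\cup\{0\}$ with positive integer edge lengths $K_e$. Let $\operatorname{dist}$ be its shortest-path metric. The network is *sparse* if

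$$p(\{v\ne u:\operatorname{dist}(u,v)\le r\})\le r\qquad\text{for all vertices }u\text{ and all }r\ge0. \tag{1}$$

The *class* $q_j$ of a job $j\in J$ is the power of two with $q_j\le p_j<2q_j$. In a sparse network, $q_j\le K_e$ for every edge $e$ at $j$. Put $\Lambda=\lceil\log_2(n+1)\rceil\ge2$.

The next lemma adapts Feige's (2000) method for bandwidth, which bounds the expected number of tuples that land close together. We use random coefficients on clusters as in Rao (1999), ball growing as in Awerbuch (1985) and Linial and Saks (1993), and the standard contraction of very short edges. We give the proof because we need all classes at once and arbitrary edge lengths.

**Lemma 5.** *There is an integer $D=O(\log^5 n)$ such that, for a sparse network, one can compute in expected polynomial time positions $x_v\ge0$ with the following properties.*

1. *$x_0=0$, and $|x_u-x_v|\le K_e$ for every edge $e=uv$.*
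2. *For every class $q$, each closed interval of length $q$ contains the positions of at most $D$ jobs of class $q$.*

*Proof.* Let $r$ range over the powers of two, including fractional ones, between $1/(10\Lambda)$ and the diameter of the network. Let $\operatorname{dist}_r$ be the shortest-path distance after all edge lengths of at most $r/n$ are set to zero. Then $\operatorname{dist}-r\le\operatorname{dist}_r\le\operatorname{dist}$.

*Clusters.* For each $r$, we partition the vertices into clusters in rounds. A round starts with the set $W$ of unclustered vertices. While $W\neq\emptyset$, choose $u\in W$ and put $W_h=\{v\in W:\operatorname{dist}_r(u,v)\le2rh\}$. Take the least $h\ge0$ with $|W_{h+1}|\le2|W_h|$, and note that $h\le\Lambda$. Make $W_h$ a cluster and remove $W_{h+1}$ from $W$.

Each round clusters at least half of the unclustered vertices, so there are at most $\Lambda+1$ rounds. With respect to $\operatorname{dist}_r$, clusters have diameter at most $4\Lambda r$, and clusters of the same round are more than $2r$ apart. Clusters for different values of $r$ are regarded as distinct.

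For a cluster $S$ belonging to $r$, define

$$\varphi_S(v)=\max\{0,\,r-\operatorname{dist}_r(v,S)\}.$$

If $v\in S$, then $\varphi_S(v)=r$, and $\varphi_S(u)=0$ whenever $\operatorname{dist}(u,v)\ge5\Lambda r$.

Let $Q$ be the largest value of $r$. Choose the numbers $\xi_S$ independently and uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$, and put $y(v)=\sum_S\xi_S\varphi_S(v)$.

*Edges.* Consider an edge $uv$ of length $K$. For each $r$, at most $2(\Lambda+1)$ functions $\varphi_S$ are nonzero at $u$ or $v$. Each differs between $u$ and $v$ by at most $\min\{r,K\}$, and by zero if $r\ge nK$. Summing over $r$ gives

$$|y(u)-y(v)|\le\beta K,\qquad\text{where }\beta=2(\Lambda+1)(\Lambda+2).$$

*Close tuples.* Call a tuple $(j_0,\dots,j_\Lambda)$ of distinct jobs of a common class $q$ *close* if $|y(j_i)-y(j_0)|\le\beta q$ for all $i$.

Fix a tuple. For $i\ge1$, let $\Delta_i=\min_{h<i}\operatorname{dist}(j_h,j_i)$, and let $r_i$ be the largest power of two not exceeding $\Delta_i/(5\Lambda)$. Let $S_i$ be the cluster of $j_i$ for $r_i$. Then $\varphi_{S_i}$ equals $r_i$ at $j_i$ and vanishes at $j_0,\dots,j_{i-1}$. In particular, the $S_i$ are distinct.

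Fix all other coefficients and reveal $\xi_{S_1},\xi_{S_2},\dots$ in this order. Before step $i$, the values $y(j_0),\dots,y(j_{i-1})$ are determined, and $y(j_i)$ is a known constant plus $r_i\xi_{S_i}$. So the $i$th condition holds with conditional probability at most

$$\frac{2\beta q}{r_i}+\frac1Q\le\frac{3\beta q}{r_i}\le\frac{30\beta\Lambda q}{\Delta_i}.$$

By (1), the $h$th nearest other job of class $q$ is at distance at least $hq$ from any given vertex. For fixed $j_0,\dots,j_{i-1}$, this gives

$$\sum_{j_i}\frac q{\Delta_i}\le i\sum_{h=1}^n\frac1h\le\Lambda^2 .$$

Now sum over $j_\Lambda,\dots,j_1$ and then over $j_0$. The expected number of close tuples in all classes is at most $n(30\beta\Lambda^3)^\Lambda$. With probability at least $1/2$, their number is at most $(120\beta\Lambda^3)^\Lambda$.

If an interval of length $\beta q$ contains the $y$-values of $h>\Lambda$ jobs of class $q$, there are at least $(h-\Lambda)^\Lambda$ close tuples. In the above event, therefore, $h\le120\beta\Lambda^3+\Lambda$.

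Put $x_v=|y(v)-y(0)|/\beta$. Property 1 always holds. With probability at least $1/2$, property 2 holds for $D=2(120\beta\Lambda^3+\Lambda)$. We check property 2 and repeat if it fails. ∎

### 4.2 From positions to a sequence

The *span* of two jobs in a sequence is the time from the start of the earlier one to the completion of the later one. Sorting by $x$ does not give small spans, because a long job may fall between the ends of a short edge. Moving that job stretches its own edges, which then obstruct still longer jobs. The following construction keeps this effect from accumulating over the classes.

**Lemma 6.** *For a sparse network, one can compute in expected polynomial time a sequence that starts with job $0$ and in which the ends of every edge $e$ have span $O(\sqrt n\log^3 n)\,K_e$.*

*Proof.* Take $x$ and $D$ from Lemma 5, and put $a=\lceil\sqrt{nD\Lambda}\,\rceil>1$. For an edge $e=uv$, let $I_e$ be the closed interval between $x_u$ and $x_v$. Let $T$ be a minimum spanning tree of the network.

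Give each class its own auxiliary machine, and treat the classes in increasing order. On the machine of class $q$, a job $j$ of that class is released at time $x_j$ and needs $q/D$ units of work. Jobs are served one after another in order of release, as early as possible. Work is suspended during the set of times $\Omega(q/a)$, where

$$\Omega(K)=\bigcup_{e\in T:\,K_e\le K}I_e\ \cup\bigcup_{j\in J:\,q_j\le K}M_j$$

and $M_j$ is the closure of the set of times at which $j$ is served. This is well defined, since $\Omega(q/a)$ involves only classes smaller than $q$. The sets $\Omega(K)$ grow with $K$, and their measure satisfies

$$|\Omega(K)|\le nK+nK/D\le2nK. \tag{2}$$

The gaps of $M_j$ lie in $\Omega(q_j/a)$. Hence each $\Omega(K)$ is a union of at most $2n$ closed intervals, and the construction takes polynomial time.

For each $j\in J$, choose a new position $x'_j\in M_j\setminus\Omega(q_j/a)$. Put $x'_0=0$. Sequence the jobs by nondecreasing $x'$, with job $0$ first.

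**Claim 3.** *For every job $j$ of class $q$, we have $[x_j,x'_j]\subseteq\Omega(q)$ and $0\le x'_j-x_j\le q+2nq/a$. An interval of length $\ell$ contains the new positions of at most $D\ell/q+2$ jobs of class $q$.*

*Proof.* Between $x_j$ and $x'_j$, the auxiliary machine is either suspended or serving a job of class $q$. This gives the inclusion.

Let $t\le x_j$ be the earliest time such that the machine has released, unfinished work throughout $[t,x'_j)$. All work done in this interval belongs to jobs released in $[t,x_j]$. By Lemma 5 there are at most $D((x_j-t)/q+1)$ such jobs, with total work at most $x_j-t+q$. Hence

$$x'_j-t\le x_j-t+q+|\Omega(q/a)|,$$

and (2) gives the bound on $x'_j-x_j$.

Finally, consider the jobs of class $q$ whose new positions lie in a given interval. All but the first and the last are served entirely within it. ∎

Now fix an edge $e=uv$ of length $K$, and let $I'_e$ be the closed interval between $x'_u$ and $x'_v$. Every job counted in the span of $u$ and $v$ has its new position in $I'_e$.

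The path from $u$ to $v$ in $T$ uses only edges of length at most $K$, so $I_e\subseteq\Omega(K)$. Each end of $e$ is either job $0$, which does not move, or has class at most $K$. Claim 3 therefore gives

$$I'_e\subseteq\Omega(K)\qquad\text{and}\qquad|I'_e|\le2K+2nK/a .$$

We bound the processing time placed in $I'_e$ class by class.

- A class $q\ge aK$ contributes nothing, because its new positions avoid $\Omega(q/a)\supseteq\Omega(K)$.
- The classes $q\le K/n$ contribute at most $2K$ in total.
- Each of the $O(\log n)$ remaining classes contributes at most $2q(D|I'_e|/q+2)=2D|I'_e|+4q$. The terms $4q$ sum to at most $8aK$.

The span is thus $O\big(D\Lambda(1+n/a)+a\big)K=O(\sqrt n\log^3 n)\,K$. ∎

### 4.3 Scheduling costs

**Theorem 2.** *There is a randomized algorithm with expected polynomial running time that, given a feasible instance of $1|er_1,\dots,er_m|\gamma$, computes a sequence that meets all budgets at speed $s$ and has the following cost at that speed.*

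*(a) For $\gamma=\max L_j$ and for $\gamma=\sum w_jC_j$ with $w_j\ge0$, the cost is at most $\mathrm{OPT}$, with $s=O(\sqrt n\log^3 n)$.*

*(b) For $\gamma=\sum f_j(C_j)$ as in Section 2 and a given rational $\delta\in(0,1]$, the cost is at most $(1+\delta)\mathrm{OPT}$, with $s=O(\delta^{-1}\sqrt n\log^3 n)$.*

*Proof.* Let $\Gamma$ be the graph on $J$ that has, for each resource $i$, an edge of length $K_i$ between any two jobs of $J_i$. Fix an optimal feasible sequence, with completion times $C_j^*$. In this sequence, the span of two distinct jobs is at most their distance in $\Gamma$. Consequently,

$$|C_u^*-C_v^*|\le\operatorname{dist}_\Gamma(u,v)\quad\text{and}\quad p(\{v\ne u:\operatorname{dist}_\Gamma(u,v)\le r\})\le2r. \tag{3}$$

We will choose a positive integer *target* $\tau_j$ for each job and add the edge $0j$ of length $\tau_j$. Suppose that the resulting network satisfies, for some integer $c\ge1$,

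$$p(\{v:\operatorname{dist}(0,v)\le r\})\le cr\qquad\text{for all }r\ge0. \tag{4}$$

A path of length at most $r$ from $u$ to $v$ either lies in $\Gamma$ or shows that $\operatorname{dist}(0,v)\le r$. By (3) and (4), the network becomes sparse when all lengths are multiplied by $c+2$. Lemma 6 then yields a sequence with

$$er_i\le s'K_i\quad\text{and}\quad C_j\le s'\tau_j,\qquad\text{where }s'=O(c\sqrt n\log^3 n). \tag{5}$$

A resource with only one job meets its budget in every sequence, since the instance is feasible. It remains to choose the targets.

*Maximum lateness.* Put $\tau_j=d_j+L$ for an integer $L$. If $L\ge\mathrm{OPT}$, then $\tau_j\ge C^*_j$, and (3) gives $\operatorname{dist}(0,v)\ge C^*_v$. So (4) holds with $c=1$.

Condition (4) can be checked in polynomial time and is preserved when $L$ increases. By binary search, find the least $L$ for which all targets are positive and (4) holds with $c=1$. Then $L\le\mathrm{OPT}$, and (5) proves the assertion at speed $s'$.

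*Sums of job costs.* We use an interval-indexed linear program in the style of Hall et al. (1997). Let $H=\lceil\log_2P\rceil$. The variables $y_{jh}$ are nondecreasing in $h$, with $y_{j,-1}=0$ and $y_{jh}=1$ for $h\ge H$. The program is

$$
\begin{aligned}
\min\ \ &\sum_{j\in J}\sum_{h=0}^{H}f_j(2^{h-1})\,(y_{jh}-y_{j,h-1})\\
\text{s.t.}\ \ &\sum_{j\in J}p_jy_{jh}\le2^h&&\text{for all }h\ge0,\\
&y_{v,h+1}\ge y_{uh}&&\text{whenever }\operatorname{dist}_\Gamma(u,v)\le2^h .
\end{aligned}
$$

The constraints with $h\ge H$ hold automatically, so the program has polynomial size. Set $y_{jh}=1$ if $C_j^*\le2^h$ and $y_{jh}=0$ otherwise. By (3), this is a feasible solution, and its value is at most $\mathrm{OPT}$.

Take an optimal solution and put $\eta=\delta/(1+\delta)$. Let $\tau_j=2^h$ for the least $h$ with $y_{jh}\ge\eta$. Job $j$ contributes at least $(1-\eta)f_j(\tau_j/2)$ to the objective, so

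$$\sum_jf_j(\tau_j/2)\le(1+\delta)\,\mathrm{OPT}.$$

If $v\in J$ and $\operatorname{dist}(0,v)\le2^h$, some job $u$ has $\tau_u\le2^h$ and $\operatorname{dist}_\Gamma(u,v)\le2^h$. Then $y_{v,h+1}\ge\eta$. All such jobs $v$ together have processing time at most $2^{h+1}/\eta$. Rounding $r$ up to a power of two shows that (4) holds with $c=\lceil4/\eta\rceil=O(1/\delta)$.

By (5), at speed $2s'$ every job $j$ completes by time $\tau_j/2$ and all budgets are met. This proves (b). For $\sum w_jC_j$, take $\delta=1$ and double the speed once more. This completes (a). ∎

**Remark 1.** If all processing times are equal, or if the algorithm may preempt, then $\sqrt n\log^3 n$ can be replaced by $\log^6 n$ in Theorem 2. The comparison is still with the non-preemptive optimum, and only Lemma 6 changes.

With equal processing times, sorting by $x$ gives every edge $e$ a span of at most $4DK_e$.

With preemption, give job $j$ the window $[x_j,x_j+q_j]$. Consider the jobs whose windows lie in an interval of length $\ell$. The classes $q\le\ell/n$ contribute processing time at most $2\ell$, and each of the $O(\log n)$ other classes contributes at most $4D\ell$. Hence the preemptive earliest-deadline rule respects all windows at speed $O(D\log n)$ (Horn, 1974). The two jobs of an edge $e$ then run within an interval of length $2K_e$.

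## 5 Summary and conclusion

With one external resource, the budgeted problems of Briskorn et al. (2020) can be solved exactly in pseudo-polynomial time. With an arbitrary number of resources, meeting the budgets of a feasible instance is NP-hard even at speed $n^{1/2-\varepsilon}$, on trees and with polynomially bounded data. A randomized algorithm meets them at speed $O(\sqrt n\log^3 n)$ and also controls the scheduling cost. The exponent $1/2$ is therefore optimal unless $\mathrm{RP}=\mathrm{NP}$. By Remark 1, it arises from the combination of unequal processing times and non-preemptive processing.

The lower-order factors remain open. The number of distinct budgets in our reduction grows as $\varepsilon$ decreases, so it is natural to ask for the right exponent when there are only two or three distinct budgets.
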